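# A Short Proof of the Convergence Theorem for Linear Recursive Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

When economic agents revise their forecasts by a recursive rule, one wants to know whether the forecasts settle down to an equilibrium. The usual tool is the theory of Ljung (1977), which includes algorithms that "project" a forecast back into a prescribed set whenever it strays too far. Moreno and Walker (1995) identified several gaps in Ljung's arguments and worked out the linear case with gain $1/t$ in detail. Their Convergence Theorem assumes a stable associated differential equation and independent, mean-zero disturbances with bounded fourth moments. It gives almost sure convergence under a boundedness condition when there is no projection, and under a Lyapunov-type condition when there is.

Their proof takes five lemmas. It compares the algorithm with the differential equation over short blocks of time, analyzes accumulation points and nested subsequences, and then revisits each step to account for the disturbances. We prove the same theorem from two short lemmas, an induction, and the strong law of large numbers.

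The idea is to run the algorithm without projection alongside the algorithm with projection, *using the same disturbances*. The unprojected run converges by a contraction estimate. Between projections, the difference of the two runs obeys a recursion from which the disturbances have cancelled, and this recursion eventually preserves a lower-contour set of the Lyapunov function. Any sufficiently late projection puts the difference into that set, and is therefore the last projection.

The closest earlier arguments are designed for nonlinear algorithms. The shortest treatment of projections known to us is Lelong's (2008), for expanding projection sets, with squared distance as the Lyapunov function. He subtracts the tail of the noise series and then analyzes a perturbed Lyapunov inequality case by case, once for boundedness and once for convergence. Andrieu, Moulines, and Priouret (2005) and Andrieu and Vihola (2014) allow general Lyapunov functions, and must bound the effect of the noise on those functions along stretches of the path. Without projection, one can appeal to an almost-supermartingale convergence theorem, as in Nguyen et al. (2026). By using linearity, we do without all of these. The Lyapunov function governing the projections is applied only to a single noise-free step, and the only fact from probability is the strong law, which is itself a special case of the theorem.

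Our two lemmas, taken separately, are of known kinds, and Remarks 1 and 2 give their sources. The contribution is the comparison that joins them, which to our knowledge has not been used for this theorem. It also shows that the boundedness condition can be dropped, and that the disturbances need only have averages that tend to zero.

## 1. The Algorithms and the Deterministic Theorem

At each date $t=1,2,\dots$, the state $q(t)\in\mathbb R^m$ and a provisional estimate $\tilde x(t)\in\mathbb R^n$ are given by

$$q(t)=Bx(t-1)+\omega(t),\qquad \tilde x(t)=x(t-1)+\frac1t\,[Gq(t)+Hx(t-1)].$$

Here $B$, $G$, and $H$ are fixed matrices, and $\omega(t)\in\mathbb R^m$ is a disturbance. With $A=GB+H$, this reads

$$\tilde x(t)=\Big(I+\frac At\Big)x(t-1)+\frac1t\,G\omega(t).\tag{1}$$

Fix a set $D\subseteq\mathbb R^n$, a nonempty closed subset $C$ of its interior $D^\circ$, and any sequence $\{p(t)\}$ in $C$. The estimate at $t$ is

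$$x(t)=\begin{cases}\tilde x(t)&\text{if }\tilde x(t)\in D,\\ p(t)&\text{if }\tilde x(t)\notin D.\end{cases}\tag{2}$$

In the second case we say that a *projection* occurs at $t$. The system (1) & (2) is the *Basic Algorithm* when $D=\mathbb R^n$, and the *Projection Algorithm* when $D$ is bounded.

The associated differential equation (ADE) is $\dot x=Ax$. Suppose that $x^*$ is an asymptotically stable stationary point of the ADE. Its domain of attraction is the affine subspace $x^*+\{u: e^{sA}u\to0 \text{ as } s\to\infty\}$ and has an interior point, so it is all of $\mathbb R^n$. Hence every eigenvalue of $A$ has negative real part, $e^{sA}$ decays exponentially, and $x^*=0$.

For the Basic Algorithm, Moreno and Walker assume that $\{x(t)\}$ has a bounded subsequence (their Condition B), which we will not need. For the Projection Algorithm they assume the following, with the added requirement that $U$ be twice continuously differentiable.

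**Condition L:** There are a continuously differentiable function $U:\mathbb R^n\to\mathbb R_+$ and numbers $0\le c_1<c_2$ such that

$$U\le c_1\ \text{ on } C,\qquad U\ge c_2\ \text{ outside } D,\qquad U'(x)Ax<0\ \text{ for all } x\in D^\circ\setminus C.$$

We first treat $\{\omega(t)\}$ as a fixed sequence, and denote the average disturbance to the estimate by

$$v(t)=\frac1t\sum_{s=1}^tG\omega(s).$$

**Convergence Theorem (Deterministic Version):** Let $x^*$ be an asymptotically stable stationary point of the ADE, and suppose that either

(a) $D=\mathbb R^n$, or

(b) $D$ is bounded and Condition L holds.

If $v(t)\to0$, then for every $x(0)\in\mathbb R^n$ and every sequence $\{p(t)\}$ in $C$, only finitely many projections occur and $x(t)\to x^*$.

Moreno and Walker's deterministic theorem follows by taking $\omega(t)\equiv0$.

## 2. The Stochastic Theorem

Now let the disturbances be random vectors that satisfy Moreno and Walker's assumptions:

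(S1) The $\omega(t)$ are independent.

(S2) The moments of $\omega(t)$ up to order four are bounded uniformly in $t$.

(S3) $E\omega(t)=0$ for every $t$.

**Convergence Theorem (Stochastic Version):** Let $x^*$ be an asymptotically stable stationary point of the ADE, and suppose that (a) or (b) holds. Under S1, S2, and S3 there is an event of probability one on which, for every $x(0)\in\mathbb R^n$ and every sequence $\{p(t)\}$ in $C$, only finitely many projections occur and $x(t)\to x^*$.

The points $p(t)$ may therefore depend on the disturbances in any way.

## 3. Proof of the Deterministic Theorem

Throughout this section $A$ is stable, $x^*=0$, and $|\cdot|$ is the Euclidean norm. Lemma 1 concerns the disturbances and does not involve $C$, $D$, or $U$. Lemma 2 concerns $C$, $D$, and $U$ and does not involve the disturbances.

**Lemma 1:** If $v(t)\to0$, then every sequence $\{z(t)\}$ that satisfies

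$$z(t)=\Big(I+\frac At\Big)z(t-1)+\frac1t\,G\omega(t)\tag{3}$$

for all large $t$ converges to $0$.

*Proof.* Define a norm by $\|x\|^2=\int_0^\infty|e^{sA}x|^2\,ds$, and choose $a>0$ with $|x|^2\ge3a\|x\|^2$ for all $x$. For all large $t$ we have $t>a$ and $\|Ax\|^2\le at\|x\|^2$ for all $x$. When we expand $\|x+Ax/t\|^2$, the cross term is $\frac1t\int_0^\infty\frac d{ds}|e^{sA}x|^2\,ds=-|x|^2/t$. Thus, for all large $t$ and all $x$,

$$\Big\|\Big(I+\frac At\Big)x\Big\|^2=\|x\|^2-\frac{|x|^2}t+\frac{\|Ax\|^2}{t^2}\le\Big(1-\frac{2a}t\Big)\|x\|^2\le\Big(1-\frac at\Big)^2\|x\|^2.\tag{4}$$

Put $y(t)=z(t)-v(t)$. Subtracting the identity $v(t)=v(t-1)+\frac1t[G\omega(t)-v(t-1)]$ from (3) gives

$$y(t)=\Big(I+\frac At\Big)y(t-1)+\frac1t(I+A)v(t-1).$$

Let $\varepsilon>0$. For all large $t$ we have $\|(I+A)v(t-1)\|\le a\varepsilon$, and so, by (4),

$$\|y(t)\|-\varepsilon\le\Big(1-\frac at\Big)\big(\|y(t-1)\|-\varepsilon\big).$$

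The factors $1-a/t$ are positive, and their product tends to zero because $\sum 1/t=\infty$. Hence $\limsup\|y(t)\|\le\varepsilon$. Since $\varepsilon$ was arbitrary, $y(t)\to0$, and $z(t)=y(t)+v(t)\to0$. ■

**Remark 1:** Pathwise results of this kind for unprojected linear algorithms are due to Walk and Zsidó (1989) and Kouritzin (1996), among others. Subtracting the averaged noise is also a known device; see Tsitsiklis (1994), Bravo and Cominetti (2024), and Chandak (2026). The norm comes from Lyapunov's classical quadratic form.

**Lemma 2:** If $D$ is bounded and Condition L holds, then there is a compact set $K$ such that $C\subseteq K^\circ$, $K\subseteq D^\circ$, and $(I+A/t)K\subseteq K$ for all large $t$.

*Proof.* Choose $c$ with $c_1<c<c_2$, and let $K=\{U\le c\}$. This set is closed, and

$$C\subseteq\{U<c\}\subseteq K\subseteq\{U<c_2\}\subseteq D.$$

The second and fourth sets are open and $D$ is bounded, so only the last assertion remains to be proved.

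If it fails, then for infinitely many $t$ there is a point $u_t\in K$ with

$$U(u_t)\le c<U(u_t+Au_t/t).$$

By the Mean Value Theorem, $U'(\zeta_t)Au_t>0$ for some $\zeta_t$ on the segment from $u_t$ to $u_t+Au_t/t$. Along a subsequence, $u_t$ converges to some $u\in K$, and the whole segment shrinks to $u$. In the limit, $U(u)=c$ and $U'(u)Au\ge0$. But $U(u)=c$ places $u$ in $D^\circ\setminus C$, which contradicts Condition L. ■

### Completion of the Proof

In case (a) there are no projections, and Lemma 1 applies directly to $\{x(t)\}$.

In case (b), take $K$ from Lemma 2, and let $\{z(t)\}$ be the solution of (3) for $t\ge1$ with $z(0)=0$. By Lemma 1, $z(t)\to0$. Since $C$ is a compact subset of $K^\circ$ and $K$ is a compact subset of $D^\circ$, there is a date $T$ such that

$$C\subseteq z(t)+K\subseteq D\quad\text{and}\quad\Big(I+\frac At\Big)K\subseteq K\qquad\text{for all } t\ge T.\tag{5}$$

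Subtracting (3) from (1) cancels the disturbance:

$$\tilde x(t)-z(t)=\Big(I+\frac At\Big)\big(x(t-1)-z(t-1)\big).\tag{6}$$

Suppose that $t>T$ and $x(t-1)\in z(t-1)+K$. Then (5) and (6) give $\tilde x(t)\in z(t)+K\subseteq D$. So no projection occurs at $t$, and $x(t)\in z(t)+K$.

A projection at any date $s\ge T$ yields $x(s)\in C\subseteq z(s)+K$, and by induction no projection occurs after $s$. There is thus at most one projection from $T$ onward. Consequently $\{x(t)\}$ satisfies (3) for all large $t$, and Lemma 1 gives $x(t)\to0$. ■

**Remark 2:** The set $K$ is suggested by Moreno and Walker's Lemma 4, which follows Ljung in considering levels of $U$ between $c_1$ and $c_2$. Invariance under small Euler steps, as in Lemma 2, is a familiar subject in control theory (Blanchini, 1999; Horváth, Song, and Terlaky, 2016). The moving set $z(t)+K$ resembles the "tubes" of Mayne, Seron, and Raković (2005). Their tube has a noise-free center, and its cross-section absorbs the disturbances. Here the center carries the disturbances, so $K$ does not have to withstand any.

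## 4. Proof of the Stochastic Theorem

By the deterministic theorem, it suffices to show that $v(t)\to0$ almost surely. This is the strong law of large numbers, and under S1–S3 Cantelli's classical argument applies.

Let $\xi(t)$ be a fixed coordinate of $G\omega(t)$, and let $\mu$ bound $E\xi(t)^4$ for all $t$. Then $E\xi(t)^2\le\sqrt\mu$. By independence and the zero means,

$$E\Big(\sum_{s=1}^t\xi(s)\Big)^4=\sum_{s\le t}E\xi(s)^4+6\sum_{r<s\le t}E\xi(r)^2\,E\xi(s)^2\le3\mu t^2.$$

The series $\sum_t\big(\frac1t\sum_{s\le t}\xi(s)\big)^4$ therefore has finite expectation. It converges almost surely, so its terms tend to zero almost surely. ■

**Remark 3:** Any other strong law serves equally well. By Kolmogorov's theorem, independent mean-zero disturbances with $\sum E|\omega(t)|^2/t^2<\infty$ have averages that tend to zero almost surely. Bounded second moments are therefore enough, although Moreno and Walker state that S2 cannot be weakened in this way. By Birkhoff's theorem, the same is true of stationary, ergodic, integrable disturbances with mean zero. This confirms their suggestion that S1 can be relaxed.

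**Remark 4:** The condition $v(t)\to0$ is also necessary for the conclusion of the deterministic theorem (compare Clark, 1984). If $x(t)\to0$ and only finitely many projections occur, then for all large $t$,

$$G\omega(t)=tx(t)-(t-1)x(t-1)-(I+A)x(t-1).$$

Summing and dividing by $t$ gives $v(t)\to0$. For $A=-I$, the Basic Algorithm is just $x(t)=v(t)$, so every proof of the stochastic theorem includes a proof of the strong law or an appeal to it.

## 5. Concluding Remarks

Each hypothesis has one job in this proof. Stability of the ADE provides the contraction (4), Condition L provides the set $K$, and the assumptions on the disturbances provide $v(t)\to0$. Since $U$ appears nowhere outside Lemma 2, Condition L could be replaced by the conclusion of that lemma.

The argument has two limits. The cancellation in (6) relies on linear dynamics with additive disturbances, so we make no claim about Ljung's nonlinear algorithms. The induction also begins from the fact that a projection sends the entire vector of estimates into $C$. This can fail for the decentralized projections that Moreno and Walker discuss, in which each agent resets only his own estimate. Those algorithms lie outside both their theorem and ours.

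## References

Andrieu, C., Moulines, É., and Priouret, P. 2005. "Stability of Stochastic Approximation under Verifiable Conditions." *SIAM Journal on Control and Optimization* 44, 283–312.

Andrieu, C., and Vihola, M. 2014. "Markovian Stochastic Approximation with Expanding Projections." *Bernoulli* 20, 545–585.

Blanchini, F. 1999. "Set Invariance in Control." *Automatica* 35, 1747–1767.

Bravo, M., and Cominetti, R. 2024. "Stochastic Fixed-Point Iterations for Nonexpansive Maps: Convergence and Error Bounds." *SIAM Journal on Control and Optimization* 62, 191–219.

Chandak, S. 2026. "Concentration and Mean-Square Bounds for Contractive Stochastic Approximation: A Unified Elementary Approach." arXiv:2607.17595.

Clark, D. S. 1984. "Necessary and Sufficient Conditions for the Robbins–Monro Method." *Stochastic Processes and Their Applications* 17, 359–367.

Horváth, Z., Song, Y., and Terlaky, T. 2016. "Invariance Preserving Discretization Methods of Dynamical Systems." arXiv:1607.01106.

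Kouritzin, M. A. 1996. "On the Convergence of Linear Stochastic Approximation Procedures." *IEEE Transactions on Information Theory* 42, 1305–1309.

Lelong, J. 2008. "Almost Sure Convergence of Randomly Truncated Stochastic Algorithms under Verifiable Conditions." *Statistics and Probability Letters* 78, 2632–2636. arXiv:0706.0841.

Ljung, L. 1977. "Analysis of Recursive Stochastic Algorithms." *IEEE Transactions on Automatic Control* AC-22, 551–575.

Mayne, D. Q., Seron, M. M., and Raković, S. V. 2005. "Robust Model Predictive Control of Constrained Linear Systems with Bounded Disturbances." *Automatica* 41, 219–224.

Moreno, D., and Walker, M. 1995. "Convergence Theorems for a Class of Recursive Stochastic Algorithms." Chapter 3 in J. O. Ledyard, ed., *The Economics of Informational Decentralization: Complexity, Efficiency, and Stability*. Boston: Kluwer.

Nguyen, H. H., Nguyen, Q., Nguyen, A. D., and Maguluri, S. T. 2026. "Almost Sure Convergence of Nonlinear Stochastic Approximation: An Interplay of Noise and Step Size." arXiv:2602.10580.

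Tsitsiklis, J. N. 1994. "Asynchronous Stochastic Approximation and Q-Learning." *Machine Learning* 16, 185–202.

Walk, H., and Zsidó, L. 1989. "Convergence of the Robbins–Monro Method for Linear Problems in a Banach Space." *Journal of Mathematical Analysis and Applications* 139, 152–177.
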